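\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools,bm,enumitem,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\begin{frontmatter}

\title{Linear Sensitivity Mismatch with a Non-Quadratic Decoder: Signaling Thresholds in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Stackelberg Gaussian signaling in which the encoder wants the action to track $A\bm m$, with no additive bias, and the decoder minimizes the $p$th power of the Euclidean error, $p\ge1$. For $p=2$, a scalar encoder gains from communicating exactly when its sensitivity exceeds $1/2$. We show that for $p\neq2$ the noiseless game has no such threshold in any fixed dimension. A threshold reappears in the gain per letter on long i.i.d.\ blocks, whose limit is attained by a secret lottery over dithered linear encoders. We characterize the matrices $A$ for which this limit vanishes for every source covariance. For a scaled rotation with eigenvalues $a\pm i\omega$, it is positive if and only if $pa+|p-2|\sqrt{a^2+\omega^2}>1$, so the line $a=1/2$ becomes a conic. We also solve the long-block noisy game with scalar letters.
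\end{abstract}

\begin{keyword}
Signaling games, Bayesian persuasion, Linear bias, Spatial median.
\end{keyword}
\end{frontmatter}

\section{Introduction}
A sensor that pursues its own objective can influence an estimator only through the way the estimator reacts to its beliefs. That reaction is set by the estimator's loss. A designer worried about outliers may use absolute error, and one worried about large errors may use a high power. It is therefore useful to know how this choice changes what a strategic sensor discloses.

Gaussian signaling with commitment is an instance of Bayesian persuasion \citep{KG}, and it is well understood when the decoder plays the posterior mean \citep{ALB,SYG,Tamura,SB}. \cite{MVL} consider an encoder whose target is $A\bm m$. In their noiseless game, silence is optimal exactly when $V=I-A-A^\top\succeq O$. For a scalar $A=a$, the outcome jumps from silence to full revelation at $a=1/2$. The skew-symmetric part of $A$ plays no role. They remark that another decoder loss, such as absolute error, would move the threshold, but do not say where.

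Less is known about other decoders. For scalar states and actions, \cite{KCW} reduce persuasion to the pooling of pairs of states and give criteria for full disclosure, and \cite{YZ} describe the attainable laws of posterior quantiles. \cite{MS} obtain structural properties of optimal policies in several dimensions. \cite{ML} show that linear policies can fail against a receiver who is only approximately Bayesian. Block persuasion is solved by \cite{LT} for payoffs that add over letters, which a power of the block error does not. To our knowledge, these results give neither the value nor the threshold of the game below.

We ask what becomes of the threshold when the decoder minimizes $\|\bm m-\bm u\|^p$ and there is no additive bias. Our contributions are as follows.
\begin{enumerate}[wide]
\item In the noiseless game of any fixed dimension, with $p\ne2$, silence is an equilibrium only for $A=O$ and full revelation only for $A=I$ (Theorem~\ref{thm:finite}).
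\item On blocks of $N$ i.i.d.\ letters, the noiseless gain per letter converges to the value of a problem on $n\times n$ matrices (Theorem~\ref{thm:value}). This value is zero for every source covariance if and only if
\begin{equation}\label{eq:kappa}
\kappa_p(A)\coloneqq\max_{|\bm q|=1}\big(p\,\bm q^\top A\bm q+|p-2|\,|A^\top\bm q|\big)
\end{equation}
is at most $1$. For scaled rotations the criterion is exact for each covariance separately (Theorem~\ref{thm:threshold}). The proof rests on a sharp inequality between the mean and the $p$-mean of a law on a sphere (Lemma~\ref{lem:ball}).
\item For $p<2$ and symmetric $A$ above a sharp negative bound, the quadratic solution remains optimal in the limit. For absolute error and scaled rotations that commute with the covariance, we find the limit in closed form (Theorem~\ref{thm:closed}).
\item For scalar letters and a noisy channel we compute the limit for every $p\ge 1$. The quadratic threshold survives if $p\le2$, whereas for $p>2$ signaling can switch on with a jump in power (Theorem~\ref{thm:noisy}).
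\end{enumerate}

\textbf{Notation.} We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean or Frobenius norm and inner product. For blocks in $\mathbb R^{n\times N}$ we use the per-letter versions $\ip{\bm z}{\bm z'}_N=\ip{\bm z}{\bm z'}/N$ and $\|\bm z\|^2=|\bm z|^2/N$. The identity and zero matrices are $I$ and $O$, $\preceq$ is the semidefinite order, and $t_+=\max(t,0)$.

\section{Problem Formulation}
\subsection{System Model}
The source $\bm m\in\mathbb R^{n\times N}$ has $N$ independent columns, or letters, with law $\mathcal N(\bm 0,\Sigma_m)$, where $\Sigma_m\succ O$. Put $\sigma^2=\tr\Sigma_m$. The encoder sees $\bm m$ and sends $\bm x\in\mathbb R^{n\times N}$. It may randomize privately, although this is inessential (Remark~\ref{rem:det}). The decoder sees $\bm y=\bm x+\bm w$, where $\bm w$ is independent Gaussian noise, and chooses $\bm u\in\mathbb R^{n\times N}$.

\subsection{Objective Functions}
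For $p\ge1$, $\rho\ge0$ and $A\in\mathbb R^{n\times n}$, the costs are
\[
c^{\mathrm d}=\|\bm m-\bm u\|^p,\qquad
c^{\mathrm e}=\|A\bm m-\bm u\|^2+\rho\|\bm x\|^2 .
\]
For $p=2$ this is the game of \cite{MVL} in dimension $nN$, with mismatch matrix $I_N\otimes A$ and zero additive bias. We call $A$ a \emph{scaled rotation} if $A=aI+\Omega$ with $\Omega^\top=-\Omega$ and $\Omega^\top\Omega=\omega^2I$, $\omega\ge0$. This includes $A=aI$.

\subsection{Stackelberg Equilibrium}
A \emph{$p$-mean} of a random vector $\bm z$ is a minimizer of $\bm u\mapsto\E|\bm z-\bm u|^p$. For $p=1$ it is a spatial median. The decoder's best responses are the $p$-means of its posterior. A Stackelberg equilibrium (SE) is an encoder and a best response that minimize $\E c^{\mathrm e}$ among all such pairs. It is \emph{non-informative} if $\bm u=\bm0$ and \emph{fully revealing} if $\bm u=\bm m$, almost surely.

\begin{defn}[Gain]
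The encoder's optimal saving relative to silence is
\[
G_N=\sup\ \E\big[2\ip{A\bm m}{\bm u}_N-\|\bm u\|^2-\rho\|\bm x\|^2\big],
\]
where the supremum is over encoders and best responses.
\end{defn}
Our lower bounds hold for every best response, so tie-breaking at $p=1$ does not matter. Write $g(\bm y)=\E[2\ip{A\bm m}{\bm u}_N-\|\bm u\|^2\mid\bm y]$. Comparing a best response with $\bm 0$, and completing the square, give
\begin{equation}\label{eq:apriori}
\|\bm u\|\le2\,\E[\|\bm m\|^p\mid\bm y]^{1/p},\quad
g(\bm y)\le\E[\|A\bm m\|^2\mid\bm y].
\end{equation}

Let $\beta_i$ be the eigenvalues of $B=\Sigma_m^{1/2}V\Sigma_m^{1/2}$. For $p=2$, the noiseless gain is \citep{Tamura,MVL}
\begin{equation}\label{eq:quad}
G^{\mathrm{quad}}=\max_{O\preceq K\preceq\Sigma_m}-\tr(VK)=\sum_i(-\beta_i)_+ .
\end{equation}

\section{Noiseless Case: Bayesian Persuasion}
In this section $\bm w=\bm0$ and $\rho=0$.

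\subsection{Fixed Dimension}
We first pool pairs of states, in the spirit of \cite{KCW}.

\begin{thm}[No threshold in fixed dimension]\label{thm:finite}
Let $p\ne2$, and fix $n$, $N$ and $\Sigma_m$.
\begin{enumerate}[label=\textbf{\arabic*.}]
\item A non-informative SE exists if and only if $A=O$.
\item A fully revealing SE exists if and only if $A=I$.
\end{enumerate}
\end{thm}
\begin{pf}
In both cases the condition is sufficient, since the encoder's cost is then zero.

The law with masses $2/3$ and $1/3$ at $\bm z_0$ and $\bm z_1$ has mean $\bar{\bm z}=\bm z_0+(\bm z_1-\bm z_0)/3$. Its unique $p$-mean is $\bm u=\bm z_0+\theta_p(\bm z_1-\bm z_0)$, where $\theta_1=0$ and $\theta_p=(1+2^{1/(p-1)})^{-1}$ for $p>1$. Since $\theta_p\neq1/3$, the map $(\bm z_0,\bm z_1)\mapsto(\bar{\bm z},\bm u)$ is a linear bijection. Let $S$ be the union of two small balls around $\bm z_0\ne\bm z_1$ with Gaussian masses in ratio $2:1$. As the balls shrink, every best response to the message ``$\bm m\in S$'' tends to $\bm u$.

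If $A\ne O$, the set where $2\ip{A\bar{\bm z}}{\bm u}_N>\|\bm u\|^2$ is open and nonempty. Choose a point of it for which $\pm\bm z_0,\pm\bm z_1$ are distinct. Let the encoder announce whether $\bm m$ is in $S$, in $-S$, or in neither. The first two messages yield a positive gain. The third has a symmetric posterior with positive density near $\bm0$, so it induces the action $\bm0$. Hence $G_N>0$.

If $A\neq I$, take $A\bm z_0\neq\bm z_0$ and $\bm z_1=\bm z_0+\epsilon\bm h$. Pooling the two points, rather than revealing them, lowers the conditional cost by
\[
2\epsilon(\theta_p-\tfrac13)\ip{(A-I)\bm z_0}{\bm h}_N+O(\epsilon^2).
\]
This is positive for a suitable $\bm h$ and small $\epsilon$. Pooling $S$ and revealing all other states therefore beats full revelation.\hfill$\qed$
\end{pf}

\subsection{Long Blocks}
These deviations may use very unlikely states. We now determine how much gain remains as $N$ grows.

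Let $\CC=\{C\in\mathbb R^{n\times n}:CC^\top\preceq\Sigma_m\}$. This set is compact and convex, and $O$ is an interior point. For a probability law $\pi$ on $\CC$ with mean $\bar C$, define the convex function
\[
F_\pi(U)=\int\big(|C-U|^2+\sigma^2-|C|^2\big)^{p/2}\,d\pi(C).
\]
Call $(\pi,U)$ \emph{obedient} if $U$ minimizes $F_\pi$ on $\mathbb R^{n\times n}$. Then $U$ lies in the convex hull of the support of $\pi$, since otherwise projecting onto that hull would lower $F_\pi$. In particular $U\in\CC$, and the obedient pairs form a compact set.

\begin{thm}[Limiting value]\label{thm:value}
For all $p\ge1$, $A$ and $\Sigma_m$, the gain $G_N$ converges to
\begin{equation}\label{eq:value}
G_\infty=\max_{(\pi,U)\ \mathrm{obedient}}\ 2\ip{A\bar C}{U}-|U|^2 .
\end{equation}
\end{thm}
\begin{pf}
\emph{Step 1: Upper bound.} Let $N\ge n$, and fix an encoder, a best response and an observation $\bm y$. Write $\bm u=U\Xi$, with $\Xi\in\mathbb R^{n\times N}$ and $\Xi\Xi^\top=NI$. Put $\hat\Sigma=\bm m\bm m^\top/N$ and $C=\bm m\Xi^\top/N$. Then $CC^\top\preceq\hat\Sigma$, and for every $U'$,
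\begin{equation}\label{eq:gram}
\|\bm m-U'\Xi\|^2=|C-U'|^2+\tr\hat\Sigma-|C|^2 .
\end{equation}
Thus $U$ minimizes the posterior expectation of the $(p/2)$th power of \eqref{eq:gram}, and $g(\bm y)=2\ip{A\E[C\mid\bm y]}{U}-|U|^2$.

Let $\Delta(\bm y)=\E[|\hat\Sigma-\Sigma_m|^p\mid\bm y]$. For each $\epsilon>0$ there is a $\delta>0$, independent of $N$ and of the policies, such that
\begin{equation}\label{eq:stable}
\Delta(\bm y)\le\delta\ \Longrightarrow\ g(\bm y)\le G_\infty+\epsilon .
\end{equation}
Otherwise, take counterexamples with $\Delta\to0$. The matrices $U$ are bounded by \eqref{eq:apriori}. Along a subsequence they converge, and the posterior laws of $(\hat\Sigma,C)$ converge to a law under which $\hat\Sigma=\Sigma_m$ and $C\in\CC$. All integrands are $O(1+|\hat\Sigma|^{p/2})$, hence uniformly integrable. The limit is an obedient pair of value at least $G_\infty+\epsilon$, a contradiction.

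Finally, $\E\Delta=\E|\hat\Sigma-\Sigma_m|^p$ does not depend on the encoder and tends to $0$. By Markov's inequality, \eqref{eq:apriori} and Cauchy--Schwarz, the event $\Delta>\delta$ contributes at most $o(1)$. So $\limsup G_N\le G_\infty$.

\emph{Step 2: Achievability.} Let $(\pi,U)$ be obedient. Mixing $\pi$ with a small point mass at $U$ makes $U$ the unique minimizer and changes the value arbitrarily little. We may therefore assume uniqueness.

The encoder secretly draws one $C\sim\pi$ for the whole block, and a standard Gaussian block $\bm\zeta$. It sends
\begin{equation}\label{eq:encoder}
\bm x=C^\top\Sigma_m^{-1}\bm m+(I-C^\top\Sigma_m^{-1}C)^{1/2}\bm\zeta .
\end{equation}
Given $C$, the block $\bm x$ is standard Gaussian, so $\bm x$ is independent of $C$. Given $(C,\bm x)$, the columns of $\bm m-C\bm x$ are i.i.d.\ $\mathcal N(\bm0,\Sigma_m-CC^\top)$. Write any action as $\bm u=U'\bm x+\bm u^\perp$ with $\bm u^\perp\bm x^\top=O$. Given $(C,\bm x)$, the error $\|\bm m-\bm u\|^2$ has mean
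\[
\|(C-U')\bm x\|^2+\|\bm u^\perp\|^2+\sigma^2-|C|^2 .
\]
It has variance $O(1/N)$ and bounded higher moments, uniformly for bounded $\|\bm x\|$ and $\|\bm u\|$. Along any sequence with $\bm x\bm x^\top/N\to I$, the decoder's objective thus converges, uniformly for bounded $(U',t)$ with $t=\|\bm u^\perp\|$, to
\[
\int\big(|C-U'|^2+t^2+\sigma^2-|C|^2\big)^{p/2}d\pi(C).
\]
Its only minimizer is $(U,0)$, and best responses are bounded by \eqref{eq:apriori}. Hence $\|\bm u-U\bm x\|\to0$ in probability. By \eqref{eq:apriori}, $\E\|\bm u\|^4$ is bounded, so the convergence holds in $L^2$. The gain therefore tends to $2\ip{A\bar C}{U}-|U|^2$.\hfill$\qed$
\end{pf}

A point mass at $C$ induces $U=C$ and yields $-\tr(VCC^\top)$. So $G_\infty\ge G^{\mathrm{quad}}$ for every $p$. Any further gain comes from the decoder's doubt about which linear map was used.

\subsection{Thresholds}
The next lemma bounds how far this doubt can separate the action from the posterior mean.

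\begin{lem}[Mean and $p$-mean on a sphere]\label{lem:ball}
Let $\bm z$ be a random vector with $|\bm z|=\sigma$ almost surely. Let $\bar{\bm z}$ be its mean and $\bm u$ a $p$-mean, $p\ge1$. Then
\begin{equation}\label{eq:ball}
\Big|\bar{\bm z}-\frac p2\bm u\Big|\le\frac{|p-2|}{2}\,|\bm u| .
\end{equation}
Equivalently, $\bm v=\bar{\bm z}-\bm u$ satisfies $|\bm v|^2\le(p-2)\ip{\bm u}{\bm v}$.
\end{lem}
\begin{pf}
\emph{Step 1: Reduction.} Put $\bm e=\bm z-\bm u$, $R=|\bm e|$, $\alpha=(p-2)/2$ and $r^2=\sigma^2-|\bm u|^2$. The last quantity is nonnegative because $\bm u$ lies in the convex hull of the sphere. Since $2\ip{\bm u}{\bm e}=r^2-R^2$ and $\bm v=\E\bm e$, the claim is
\begin{equation}\label{eq:goal}
|\bm v|^2\le\alpha(r^2-\E R^2).
\end{equation}
We may assume $\bm v\neq\bm0$, and hence $p\neq2$.

By first-order optimality there is a random vector $\bm\nu$ with $|\bm\nu|\le1$, $\bm e=R\bm\nu$ and $\E[R^{p-1}\bm\nu]=\bm0$. Here $R^0=1$. Let $\eta=\pm1$ be a random sign with conditional mean $\ip{\bm\nu}{\bm v}/|\bm v|$. Then
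\begin{equation}\label{eq:sign}
\E[R\eta]=|\bm v|,\qquad \E[R^{p-1}\eta]=0 .
\end{equation}

Suppose $r=0$. If $p>1$, taking the inner product of the optimality condition with $\bm u$ gives $\E R^p=0$, contrary to $\bm v\ne\bm0$. If $p=1$, then $\eta$ is a fair sign and $|\bm v|\le\E[R;\eta=1]\le(\E R^2/2)^{1/2}$, which is \eqref{eq:goal}.

Otherwise, rescale so that $r=1$. Now $R\ge\sigma-|\bm u|>0$, and the same inner product gives
\begin{equation}\label{eq:power}
\E[R^{p-2}(R^2-1)]=0 .
\end{equation}

\emph{Step 2: The case $p>2$.} Let $t=R^2$ and $\phi(t)=t(t^\alpha-1)/(\alpha(t-1))$, with $\phi(1)=1$. By \eqref{eq:sign}, $|\bm v|\le\E[\sqrt t\,|t^\alpha-1|]$. Cauchy--Schwarz and \eqref{eq:power} give
\[
|\bm v|^2\le\E[\alpha(t-1)(t^\alpha-1)]\,\E\phi(t)=\alpha(1-\E t)\,\E\phi(t).
\]
By Taylor's formula for $t^{\alpha+1}$, there is a $\xi$ between $1$ and $t$ with
\[
\phi(t)-1=\tfrac{\alpha+1}2\,\xi^{\alpha-1}(t-1)\le\tfrac{\alpha+1}2\,t^\alpha(t-1).
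\]
The inequality holds because $\xi^{\alpha-1}\le\xi^\alpha\le t^\alpha$ for $t>1$, and both comparisons reverse for $t<1$. By \eqref{eq:power}, $\E\phi(t)\le1$, which proves \eqref{eq:goal}.

\emph{Step 3: The case $1\le p<2$.} Put $k=p-1$, $j=1-k$ and $f(R)=(R^2-1)(1-R^{-j})$. By \eqref{eq:power},
\[
D\coloneqq\E R^2-1=\E f(R),
\]
and we must show that $|\bm v|^2\le jD/2$.

We replace $R$ by two values. By \eqref{eq:sign}, $\E[R^k;\eta=1]$ and $\E[R^k;\eta=-1]$ have a common value $\mu>0$. Let $\E_\pm$ be expectation under the density $R^k\mathbf 1\{\eta=\pm1\}/\mu$, and define $R_\pm$ by $R_\pm^j=\E_\pm R^j$. Then $|\bm v|=\mu(R_+^j-R_-^j)$, so $R_\pm=\tau e^{\pm d}$ with $\tau,d>0$.

Each of $R^{-k}$, $R^{2-k}$ and $R^{-k}f(R)$ is a convex function of $s=R^j$. This is clear for the first two. The third equals $(s-1)(s^\ell-s^{-\ell})$ with $\ell=1/j\ge1$. Its second derivative is $2\ell s^{-3/2}$ times
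\[
(\ell+1)\cosh\big((\ell+\tfrac12)\ln s\big)-(\ell-1)\cosh\big((\ell-\tfrac12)\ln s\big),
\]
which is positive. Set $\theta=\mu(R_+^{-k}+R_-^{-k})$ and
\[
X=\tau^2\frac{\cosh((1+j)d)}{\cosh kd},\qquad W=\tau^{-j}\frac{\cosh d}{\cosh kd}.
\]
Jensen's inequality under $\E_\pm$, applied to the three functions, yields
\begin{gather}
\theta\le1,\qquad D\ge\theta X-1,\label{eq:j1}\\
D\ge\theta\big(X-1-W(\tau^2-1)\big).\label{eq:j2}
\end{gather}
Moreover,
\[
|\bm v|=\theta\tau\frac{\sinh jd}{\cosh kd},\qquad
X-\tau^2=2\tau^2\frac{\sinh d\,\sinh jd}{\cosh kd}.
\]
Since $\sinh jd\le j\sinh d$, we get $|\bm v|^2\le\frac j2\theta^2(X-\tau^2)$. It remains to show that $D\ge\theta^2(X-\tau^2)$.
\begin{itemize}
\item If $\theta\tau^2\ge1$, then \eqref{eq:j1} gives $D\ge\theta(X-\tau^2)$.
\item If $\tau\le1$, then $W\ge1$, and \eqref{eq:j2} gives $D\ge\theta(X-\tau^2)$.
\item If $1<\tau^2<1/\theta$, then $W\le X/\tau^2$, and \eqref{eq:j2} gives $D\ge\theta(X-\tau^2)/\tau^2\ge\theta^2(X-\tau^2)$.
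\end{itemize}
As $\theta\le1$, the bound holds in all three cases.\hfill$\qed$
\end{pf}

For an obedient pair, let $\bm z=(C,\pm\sqrt{\sigma^2-|C|^2})$ with $C\sim\pi$ and an independent fair sign. Its mean is $(\bar C,0)$. By symmetry and convexity, $(U,0)$ is a $p$-mean. Hence Lemma~\ref{lem:ball} holds with $\bar C$ and $U$ in place of $\bar{\bm z}$ and $\bm u$.

\begin{thm}[Limiting threshold]\label{thm:threshold}
Let $p\ge1$, and let $\kappa_p$ be as in \eqref{eq:kappa}.
\begin{enumerate}[label=\textbf{\arabic*.}]
\item For every $\Sigma_m$, $\ 0\le G_\infty\le(\kappa_p(A)-1)_+\,\sigma^2$.
\item If $\kappa_p(A)>1$, then $G_\infty>0$ for some $\Sigma_m\succ O$.
\item If $A$ is a scaled rotation, then for each $\Sigma_m$ we have $G_\infty>0$ if and only if
\begin{equation}\label{eq:conic}
pa+|p-2|\sqrt{a^2+\omega^2}>1 .
\end{equation}
\end{enumerate}
\end{thm}
\begin{pf}
\emph{Step 1: Upper bound.} Let $(\pi,U)$ be obedient with $U\neq O$, and put $K=UU^\top/|U|^2$. By \eqref{eq:ball}, its value $2\ip{\bar C}{A^\top U}-|U|^2$ is at most
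\[
|U|^2\Big(p\tr(AK)+|p-2|\sqrt{\tr(AA^\top K)}-1\Big).
\]
Maximize $\tr(AA^\top K')$ over $K'\succeq O$ with $\tr K'=1$ and $\tr(AK')=\tr(AK)$. The maximum is attained at an extreme point. That point has rank one: otherwise the symmetric matrices supported on its range would form a space of dimension at least three, and some two-sided perturbation would preserve both constraints. The bracket is thus at most $\kappa_p(A)-1$. Since $|U|\le\sigma$, part 1 follows.

\emph{Step 2: A sufficient condition.} We claim that $G_\infty>0$ whenever some $C\in\CC$ and $H\in\mathbb R^{n\times n}$ satisfy
\begin{equation}\label{eq:local}
2\ip{AH}{H}+\frac{2(p-2)}{\sigma^2}\ip CH\ip{AC}H>|H|^2 .
\end{equation}
Shrinking $C$ slightly, we may assume it is interior to $\CC$. Then $|C|<\sigma$, so the linear map $\mathcal L(U)=U+(p-2)\ip CU C/\sigma^2$ is invertible. Put $M=\mathcal L(H)$, and let $\pi$ be uniform on the two points $\epsilon M\pm C$. The stationarity condition for $F_\pi$ is
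\[
\sum_\pm\big(\sigma^2-2\ip{\epsilon M\pm C}{U}+|U|^2\big)^{\frac{p-2}2}(\epsilon M\pm C-U)=O .
\]
It holds at $(\epsilon,U)=(0,O)$, where its linearization is $\mathcal L(U)=\epsilon M$. The implicit function theorem gives a solution $U=\epsilon H+O(\epsilon^2)$, which is a minimizer by convexity. Its value is $\epsilon^2(2\ip{AM}H-|H|^2)+O(\epsilon^3)$. By \eqref{eq:local}, this is positive for small $\epsilon$.

\emph{Step 3: Choice of $C$ and $H$.} Let $\bm q$ attain \eqref{eq:kappa}. Over $|\bm d|\le1$, the quadratic form $2(p-2)\ip{\bm d}{\bm q}\ip{\bm d}{A^\top\bm q}$ has maximum $(p-2)\bm q^\top A\bm q+|p-2||A^\top\bm q|\ge0$. Take a maximizer $\bm d$, and set $\Sigma_m=\bm d\bm d^\top+\delta I$, $C=\bm d\bm q^\top$ and $H=\bm q\bm q^\top$. Since $\sigma^2\le1+n\delta$, condition \eqref{eq:local} holds for small $\delta$ if $\kappa_p(A)>1$. This proves part 2.

For a scaled rotation, $\kappa_p(A)$ is the left side of \eqref{eq:conic}. If $\omega>0$, take $C=\Sigma_m^{1/2}$ and $H=(I\cos\varphi+\omega^{-1}\Omega\sin\varphi)C$. Then \eqref{eq:local} reads
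\[
pa+(p-2)(a\cos2\varphi+\omega\sin2\varphi)>1,
\]
and the best $\varphi$ gives \eqref{eq:conic}. If $\omega=0$, take $H=\Sigma_m^{1/2}$ and the better of $C=H$ and $C=O$. With part 1, this proves part 3.\hfill$\qed$
\end{pf}

\begin{rem}
The condition $\kappa_2(A)\le1$ is $V\succeq O$. For $p\neq2$, the boundary of \eqref{eq:conic} is a conic with focus $0$ and eccentricity $p/|p-2|$. It is a parabola for absolute error and a branch of a hyperbola otherwise. Part 3 also shows that the constant $|p-2|/2$ in \eqref{eq:ball} cannot be lowered.
\end{rem}

\begin{thm}[Closed-form values]\label{thm:closed}\
\begin{enumerate}[label=\textbf{\arabic*.}]
\item Let $1\le p<2$, and let $A$ be symmetric with $A\succeq(\frac12-\frac2{2-p})I$. Then $G_\infty=G^{\mathrm{quad}}$ for every $\Sigma_m$. The lower bound on $A$ cannot be decreased, already for $n=2$.
\item Let $p=1$, and let $A$ be a scaled rotation that commutes with $\Sigma_m$. Then
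\[
G_\infty=\big(a+\sqrt{a^2+\omega^2}-1\big)_+\,\sigma^2 .
\]
\end{enumerate}
\end{thm}
\begin{pf}
\textbf{1.} For an obedient pair, put $Y=\bar C-U$ and $Z=(\bar C+U)/2\in\CC$. Since $2A=I-V$, its value is
\[
-\ip{VZ}{Z}+\tfrac14\ip{VY}{Y}+\ip UY .
\]
The first term is at most $G^{\mathrm{quad}}$ by \eqref{eq:quad}. The hypothesis says that $V/4\preceq I/(2-p)$, and Lemma~\ref{lem:ball} says that $\ip UY\le-|Y|^2/(2-p)$. The last two terms therefore have a nonpositive sum, and $G_\infty=G^{\mathrm{quad}}$.

For sharpness, let $A=\operatorname{diag}(\frac12,a_2)$ with $a_2<\frac12-\frac2{2-p}$. Then $G^{\mathrm{quad}}=0$ for every $\Sigma_m$. At $\bm q=(\sqrt{1-\epsilon},\sqrt\epsilon)$, the expression in \eqref{eq:kappa} equals
\[
1+\epsilon\,(a_2-\tfrac12)\big(p+(2-p)(a_2+\tfrac12)\big)+O(\epsilon^2).
\]
Both factors are negative, so $\kappa_p(A)>1$. By Theorem~\ref{thm:threshold}, $G_\infty>0$ for some $\Sigma_m$.

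\textbf{2.} The upper bound is Theorem~\ref{thm:threshold}. For the lower bound we may assume $\lambda=\sqrt{a^2+\omega^2}>0$. The matrix $Q=A/\lambda$ is orthogonal and commutes with $\Sigma_m$. Let $U=\Sigma_m^{1/2}$, and let $\pi$ be uniform on $\{U,Q^\top U\}\subset\CC$. Then $2F_\pi(U')=|U-U'|+|Q^\top U-U'|$, so $(\pi,U)$ is obedient. Its value is $(a+\lambda-1)\sigma^2$.\hfill$\qed$
\end{pf}

In part 2 the encoder sends the true block with probability just above $1/2$, and the rotated block $Q\bm m$ otherwise. The decoder takes every message at face value, because a spatial median sits at any atom of mass above $1/2$ \citep[cf.][]{LR}.

\begin{rem}[Deterministic encoders]\label{rem:det}
The encoders in Theorem~\ref{thm:finite} are deterministic. In \eqref{eq:encoder}, one may leave the last letter unsent and generate $(C,\bm\zeta)$ from it. That letter contributes $O(N^{-1/2})$ to $\|\bm m-\bm u\|$ in every $L^q$. By Minkowski's inequality, the decoder's limiting objective is unchanged. Our limits, including those below, thus also hold for deterministic encoders.
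\end{rem}

\section{Noisy Case: Signaling Game}
Now let $n=1$, $A=a$ and $\rho>0$, and let $\bm w$ have i.i.d.\ $\mathcal N(0,\sigma_w^2)$ entries with $\sigma_w>0$. For $c\in[0,1]$, let $h(c)$ be the maximum in \eqref{eq:value} when $\sigma=1$ and $\pi$ is confined to $[-c,c]$. Thus $h(0)=0$, and $\sigma^2h(1)$ is the noiseless limit. Put $c_P=\sqrt{P/(P+\sigma_w^2)}$.

\begin{thm}[Limiting signaling thresholds]\label{thm:noisy}
In this setting $G_N$ converges to
\[
G_\infty=\max_{P\ge0}\ \sigma^2h(c_P)-\rho P .
\]
\begin{enumerate}[label=\textbf{\arabic*.}]
\item If $1\le p\le2$, then $h(c)=(2a-1)_+c^2$. So $G_\infty>0$ if and only if $\rho<(2a-1)\sigma^2/\sigma_w^2$.
\item If $p>2$ and $c>0$, then $h(c)=\sup_{0\le s<c}\,(2asT_c(s)-s^2)$, where
\[
T_c(s)=c\tanh\Big(\artanh\frac sc+\frac{p-2}2\artanh\frac{2sc}{1+s^2}\Big).
\]
We have $G_\infty>0$ for all small $\rho$ if and only if $2a(p-1)>1$. If $a<1/2$ and $G_\infty>0$, every maximizing $P$ satisfies
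\begin{equation}\label{eq:jump}
\frac{P}{\sigma_w^2}>\frac{1-2a}{2a(p-1)-1}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{pf}
\emph{Step 1: Channel bound.} We use a spherical-cap argument in the manner of \cite{Shannon}. Let $C$ be as in \eqref{eq:gram}, with $\Xi=\bm u/\|\bm u\|$, or a fixed direction if $\bm u=\bm0$. For fixed $\delta\in(0,1)$ and $L$, consider the event
\[
\mathcal E=\big\{\|\bm y\|^2\le L,\ \ 1-C^2/\|\bm m\|^2<e^{-\delta}\sigma_w^2/\|\bm y\|^2\big\}.
\]
For a fixed $\bm y$ and under the prior, $1-C^2/\|\bm m\|^2$ has law $\mathrm{Beta}(\frac{N-1}2,\frac12)$. It is below $t$ with probability at most $t^{(N-1)/2}$. Outside an event of vanishing probability, $\|\bm w\|^2\ge(1-\delta/2)\sigma_w^2$, and there the noise density is at most $(2\pi e^{1-\delta/2}\sigma_w^2)^{-N/2}$. In polar coordinates,
\[
\int_{\|\bm y\|^2\le L}\Big(\frac{e^{-\delta}\sigma_w^2}{\|\bm y\|^2}\Big)^{\frac{N-1}2}d\bm y=(2\pi e^{1-\delta}\sigma_w^2)^{\frac N2}e^{o(N)} .
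\]
Hence $\Pr(\mathcal E)\le e^{-N\delta/4+o(N)}+o(1)$, uniformly over policies.

\emph{Step 2: Upper bound.} Put $\hat P=\|\bm y\|^2-\sigma_w^2$. The gain of an encoder of finite power is $\E[g(\bm y)-\rho\hat P]$. Choose $L$ with $\rho(L-\sigma_w^2)\ge a^2\sigma^2$. By \eqref{eq:apriori}, the event $\|\bm y\|^2>L$ contributes at most $a^2\E(\|\bm m\|^2-\sigma^2)_+=o(1)$.

On its complement, repeat the proof of \eqref{eq:stable} for $g-\rho\hat P$, adding $\Pr(\mathcal E\mid\bm y)$ to $\Delta(\bm y)$. Along counterexamples with $\delta\to0$, we may also assume $\hat P\to P$. Since $\Pr(\mathcal E\mid\bm y)\to0$, we get $P\ge0$, and the limiting law is supported on $|C|\le\sigma c_P$. The limiting value is then at most $\sigma^2h(c_P)-\rho P$, a contradiction. Step 1 gives $\E\Delta\to0$, so $\limsup G_N\le G_\infty$.

\emph{Step 3: Achievability.} Given $\pi$ on $[-\sigma c_P,\sigma c_P]$, draw $C\sim\pi$. Send $\sqrt{P+\sigma_w^2}\,C\bm m/\sigma^2$ plus Gaussian dither of variance $P-(P+\sigma_w^2)C^2/\sigma^2\ge0$. The power is $P$. The scaled output $\bm y/\sqrt{P+\sigma_w^2}$ has the same joint law with $(\bm m,C)$ as the signal \eqref{eq:encoder}. Step 2 of Theorem~\ref{thm:value} applies.

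\emph{Step 4: Evaluation of $h$.} Take $\sigma=1$ and an obedient pair $(\pi,s)$. By symmetry we may assume $0<s\le c$, since $s=0$ has value zero. By Lemma~\ref{lem:ball}, $\bar C$ lies between $s$ and $(p-1)s$. So $h=0$ if $a\le0$. If $p\le2$, the value is at most $(2a-1)_+c^2$, and a point mass at $c$ or $0$ attains this. Part 1 follows because $c_P^2$ is concave in $P$, with slope $1/\sigma_w^2$ at $0$.

Let $p>2$, $a>0$ and $\alpha=(p-2)/2$. Obedience means $\int\psi\,d\pi=0$, where $\psi(t)=(t-s)(1+s^2-2st)^\alpha$. If $s=c$, this forces $\bar C=c=\lim_{s\uparrow c}T_c(s)$, so assume $s<c$. The derivatives $\psi'$ and $-\psi''$ have, respectively, the signs of
\[
1-s^2-2(\alpha+1)s(t-s),\qquad 1-s^2-(\alpha+1)s(t-s).
\]
Thus $\psi$ is concave while it increases, and it decreases afterwards. Also $\psi(-c)<0<\psi(c)$. It follows that $\psi$ lies above its chord on $[-c,c]$. Hence $\bar C$ is at most the zero of that chord, which is $T_c(s)$. The law on $\{\pm c\}$ with mean $T_c(s)$ is obedient and attains the bound. This proves the formula for $h$.

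Finally, $\artanh\frac{2sc}{1+s^2}\le2\artanh(sc)\le\frac{2sc}{1-s^2c^2}$. By concavity of $\tanh$ on $[0,\infty)$,
\[
\frac{T_c(s)}s\le1+(p-2)c^2\,\frac{1-s^2/c^2}{1-s^2c^2}\le1+(p-2)c^2,
\]
with equality in the limit $s\to0$. So $h(c)>0$ if and only if $2a(1+(p-2)c^2)>1$. Substituting $c=c_P$ gives the remaining claims.\hfill$\qed$
\end{pf}

Part 1 recovers the threshold of \cite{MVL} for every $p\le2$. In contrast, the bound \eqref{eq:jump} does not depend on $\rho$. When signaling starts in that regime, the optimal power jumps from zero.

\section{Numerical Illustrations}
The following values come from the noiseless formulas above.

\textbf{Thresholds.} The table evaluates \eqref{eq:conic} for a pure scaling, a pure rotation, and a skew mismatch ($a=0$). It gives the range in which $G_\infty>0$.
\begin{center}\small
\begin{tabular}{lccccc}
\hline
$p$ & $1$ & $3/2$ & $2$ & $3$ & $4$\\
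\hline
Scaling: $a>$ & $1/2$ & $1/2$ & $1/2$ & $1/4$ & $1/6$\\
Rotation: angle $<$ & $90^\circ$ & $70.5^\circ$ & $60^\circ$ & $90^\circ$ & $104.5^\circ$\\
Skew: $\omega>$ & $1$ & $2$ & never & $1$ & $1/2$\\
\hline
\end{tabular}
\end{center}

\textbf{Size of the gain.} Take $n=1$, $\sigma=1$ and $a=1/2$. Against a quadratic decoder, every policy costs the encoder $1/4$. For $p=4$,
\[
h(1)=\max_{0\le s\le1}\frac{2s^2(1-s^2)}{1+3s^2}=\frac29,
\]
attained at $s^2=1/3$. The encoder sends $-\bm m$ with probability about $1.9\%$, and $\bm m$ otherwise. Its cost falls from $1/4$ to $1/36$.

\section{Conclusion and Perspectives}
Among powers of the Euclidean error, only the square gives the noiseless game a nontrivial threshold in fixed dimension. On long blocks a threshold returns for every power, and for $p\ne2$ it depends on the rotational part of the mismatch. Absolute error leaves the limiting scalar threshold at $1/2$, while powers above two lower it to $1/(2(p-1))$. For a general $A$ and a given covariance, we have the exact formula \eqref{eq:value} but no closed-form threshold. Finding one, and treating vector letters over a noisy channel, remain open.

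\end{document}
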